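# Optimal Trade-off Between Rounds and Bits for Controllers Seeking Optimal Power Flow Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator steers distributed energy resources (DERs) to the solution of a convex optimal power flow (OPF) problem. Each DER has $d$ controllable outputs and keeps its cost and operating region private. For every $d\ge3$, this paper determines the best accuracy that $R$ rounds of $B$-bit packets can guarantee, uniformly over the number of DERs and over convex network constraints. Up to logarithmic factors, and once $R$ and $B$ exceed polylogarithmic thresholds, it is
$$R^{-2}\,(RB)^{-4/(d-2)} .$$
A deterministic bidding controller attains this accuracy without smoothness, strong convexity or regularization. No controller does better, even with randomization and arbitrary messages. When the problem drifts by $\Delta$ between delivered packets, the optimal tracking error with short packets is $\Delta^{2/3+\Theta(1/d)}$. In particular, a size-independent tracking bound proportional to the drift is impossible for $d\ge5$.

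## I. Introduction

Online OPF controllers replace repeated centralized optimization with an exchange of short messages between an aggregator and the DERs [2], [3]. Dall'Anese, Simonetto and Dhople [1] showed that a regularized primal-dual controller of this kind tolerates packet losses and partial updates. Their error bound concerns one algorithm, and it deteriorates as the network grows or the regularization is removed. It leaves open how much accuracy a given communication infrastructure can deliver, and whether an operator gains more from faster exchanges or from longer packets.

Earlier work addresses parts of this question. A broad class of local controllers cannot regulate voltages without communication [4], whereas a few bits per step suffice for asymptotic regulation [5]. The communication complexity of convex optimization was introduced in [6]. For sums of low-dimensional functions, nearly linear totals of queries and bits are obtained in [7], [8], with a number of rounds that grows with the number of agents. Optimal first-order methods for coupled constraints depend on condition numbers [9]. Trade-offs between rounds and bits are known for linear programs with few variables in total [10]. Two classical guarantees are free of both size and conditioning. Proximal splitting gives error $O(1/R)$ [11], and a one-time upload of every cost function gives error $O(B^{-2/d})$ [12].

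This paper gives matching upper and lower bounds. Up to logarithmic factors, accuracy $\varepsilon$ is attainable exactly when
$$RB\ \gtrsim\ (R^2\varepsilon)^{-(d-2)/4}$$
(Theorems 1 and 2). Short packets thus require $\varepsilon^{-(1/2-1/d)}$ rounds, and few rounds require $\varepsilon^{-(d-2)/4}$ bits per DER. Theorem 3 derives bounds for tracking under packet losses. The controller draws on bid-based decomposition [13], the characteristic function of a cone [14], convex representations of monotone operators [15], and polytope approximation [16]. The lower bound combines pointer chasing [17], polynomial designs [18], and bit extraction by linear codes [19].

## II. Time-varying optimal power flow

Consider $N$ DERs with relative ratings $S_i>0$, where $\sum_iS_i=1$. The setpoint $u_i$ of DER $i$, in units of its rating, lies in $\mathcal U:=[-1,1]^d$. For instance, $d=6$ for an inverter that controls real and reactive power on three phases.

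*Notation.* Write $\langle\pi,u\rangle:=\sum_iS_i\,\pi_i\cdot u_i$. The constants $c,C,C_1,\ldots$ and those in $O(\cdot)$ are positive and depend only on $d$. A cone is *proper* if it is closed, convex and pointed, with nonempty interior. The relation $X\succeq Y$ means that $X-Y$ lies in the cone under discussion.

### A. Target Optimization Problem

The target at time slot $k$ is
$$P^{*,k}:=\min_{u_i\in\mathcal Y_i^k}P^k(u),\qquad P^k(u):=\sum_iS_if_i^k(u_i)+g^k(u).\tag{1}$$

*Assumption 1.* The set $\mathcal Y_i^k\subseteq\mathcal U$ is nonempty, convex and compact, and $f_i^k$ is convex and continuous on it. Only DER $i$ knows them. □

*Assumption 2.* The aggregator knows $g^k:\mathbb R^{dN}\to\mathbb R$. This function is convex, and $|g^k(u)-g^k(u')|\le\sum_iS_i\|u_i-u_i'\|_1$. □

The function $g^k$ collects network costs and penalties on network constraints. Assumption 2 takes the largest possible nodal price as the unit of price. Section IV shows how to recover voltage limits.

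Define the convex function
$$\varphi_i^k(x):=\min_{u\in\mathcal Y_i^k}\{f_i^k(u)+\|u-x\|_1\},\tag{2}$$
which is 1-Lipschitz for $\|\cdot\|_1$, and let $\tilde P^k(x):=\sum_iS_i\varphi_i^k(x_i)+g^k(x)$. A DER that is dispatched to $x_i$ implements a minimizer $u_i$ in (2). Assumption 2 then gives $P^k(u)\le\tilde P^k(x)$. Consequently $\min_{\mathcal U^N}\tilde P^k=P^{*,k}$.

### B. Objective

In one *round*, the aggregator sends a message to each DER, and each DER replies with $B$ bits. There is no other exchange of information. An *$(R,B)$-controller* runs $R$ rounds on fixed data and sends a closing message, after which each DER selects $u_i\in\mathcal Y_i$. It has *accuracy* $\varepsilon$ if $P(u)-P^*\le\varepsilon$ with probability at least $2/3$ on every instance, of any size. The first goal is to find the attainable triples $(R,B,\varepsilon)$.

The second goal is to minimize the *tracking error* $\limsup_k\,[P^k(u^k)-P^{*,k}]$ under two further assumptions.

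*Assumption 3.* One exchange with each DER is attempted per slot, and at most $E$ consecutive attempts fail. □

*Assumption 4.* For all $k$, $\ \sum_iS_i\sup_{\mathcal U}|\varphi_i^{k+1}-\varphi_i^k|+\sup_{\mathcal U^N}|g^{k+1}-g^k|\le\sigma$. □

With retransmissions, a round lasts at most $E+1$ slots. The drift per round is $\Delta:=(E+1)\sigma$.

## III. Design of optimal controllers

Throughout, $d\ge3$. The time index is dropped until Section III-D, and the DER index is dropped when possible.

### A. Preliminaries

Subtract a constant from $f$ so that $\varphi(0)=0$. For setpoint-price pairs $z=(x,\pi)$ and $z'=(x',p)$, let
$$F(p):=\max_{x\in\mathcal U}\{p\cdot x-\varphi(x)\},\qquad [z,z']:=\pi\cdot x'+p\cdot x,$$
$$\Psi(z):=\varphi(x)+F(\pi),\qquad D(z):=\Psi(z)-\pi\cdot x .$$
On $\mathcal U^2$ one has $0\le D\le4d$, and $-d\le\Psi-\omega D\le3d$ for $\omega\in[0,1]$.

A pair $(z,v)\in\mathcal U^2\times\mathbb R$ is called *$\omega$-centered* if
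$$v+\Psi(z')-[z,z']\ \ge\ \omega D(z')\qquad\text{for all }z'\in\mathcal U^2.\tag{3}$$
For $\omega=0$, this says that $v\ge\Psi(z)$. Larger $\omega$ demands an additional margin. Every pair $(z,3d)$ is 1-centered. Condition (3) is equivalent to $(1,z,v)\in\mathcal C_\omega$, where
$$\mathcal C_\omega:=\{(w,z,v):\ w\ge0,\ \ v+w(\Psi-\omega D)(z')\ge[z,z']\ \ \forall z'\in\mathcal U^2\}$$
is a proper cone in $\mathbb R^{2d+2}$.

For a collection of pairs $(z_i,v_i)$, one per DER, define the convex functions
$$G(z):=g(x)+\max_{y\in\mathcal U^N}\{-\langle\pi,y\rangle-g(y)\},\qquad \mathrm{gap}:=\sum_iS_iv_i+G(z).$$
Taking $y=x$ gives $G(z)\ge-\langle\pi,x\rangle$. This and weak duality show that centered pairs satisfy
$$\mathrm{gap}\ge\sum_iS_i(v_i-\pi_i\cdot x_i),\qquad \mathrm{gap}\ge\tilde P(x)-P^*.\tag{4}$$

For a proper cone $\mathcal K\subset\mathbb R^n$ and $A\in\operatorname{int}\mathcal K$, set $\Phi(A):=\log\int_{\mathcal K^*}e^{-\xi\cdot A}d\xi$ and $\ell_A:=-\nabla\Phi(A)$. The function $\Phi$ is decreasing in the cone order, and $\Phi(tA)=\Phi(A)-n\log t$. The first lemma records classical properties of $\Phi$ (cf. [14]). All lemmas are proved in the Appendix.

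**Lemma 1.** One has $\ell_A(A)=n$. With $\beta:=1/(2n(n+1))$, every $X\in\mathcal K$ satisfies
$$\ell_A(X)\ge0,\qquad X\preceq\ell_A(X)A,\qquad \Phi(A+X)\le\Phi(A)-\beta\min\{1,\ell_A(X)\}.\quad\square$$

The next lemma shows that a margin $\omega$ costs only $O(\omega^2)$.

**Lemma 2.** Let $C_1:=d(d+2)^2$. For each $x\in\mathcal U$ and $\omega\in(0,1]$, there is $\pi\in\mathcal U$ such that $((x,\pi),\ \pi\cdot x+C_1\omega^2)$ is $\omega$-centered. □

### B. Bidding Controllers

Fix $\varepsilon\in(0,1]$ and an integer $1\le\Gamma\le\varepsilon^{-1/2}$, which trades rounds against bits. With $C_2$ a large constant, let
$$L:=\log_2(2/\varepsilon),\quad \theta:=1/\lceil C_2L\rceil,\quad w_0:=64\Gamma/\theta,\quad T:=15w_0,\quad C_3:=2C_1+4 .$$
The controller runs phases $\omega=\frac12,\frac14,\ldots$ and stops after the first phase with $C_3\omega^2\le\varepsilon$.

At the start of a phase, each DER shares a $2\omega$-centered pair $(\hat z,v)$ with the aggregator, where $v\le3d$. Initially this pair is $(0,3d)$. Put
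$$\hat v:=v+(v-\hat\pi\cdot\hat x)+\omega^2,\qquad \hat Z:=(1,\hat z,\hat v).\tag{5}$$
Within the phase, $\succeq$, $\Phi$ and $\ell_A$ refer to $\mathcal C:=\mathcal C_\omega$. Let $\mathcal Q:=\{(1,z,v):z\in\mathcal U^2,\ |v|\le d+C_1\}$.

Each DER submits one long bid per phase and one short bid per step.

**Lemma 3 (long bid).** There is a convex function $h$, 1-Lipschitz for $\|\cdot\|_1$ and described by $O\big(L^3[1+(\Gamma\omega)^{-(d-2)/2}]\big)$ bits, such that
$$\mathcal H:=\{(1,(x,\pi),\pi\cdot x)+32\Gamma\hat Z:\ x\in\mathcal U,\ \pi\in\partial h(x)\}\ \subseteq\ \mathcal C.\quad\square$$

**Lemma 4 (short bid).** Let $A\succeq\hat Z$ and $\|A\|_1=O(w_0)$. There are a finite set $\mathcal N\subset\mathcal C$ and a linear functional $\tilde\ell$, described by $O(L^{2d+3})$ bits, such that:

1. $X+\theta\ell_A(X)A\in\operatorname{cone}\mathcal N$ for all $X\in\mathcal C$;
2. $\ell_A\le\tilde\ell\le\ell_A+1/T$ on $\mathcal Q$. □

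A phase consists of the following steps.

**[S1]** Each DER uploads its long bid, using as many rounds as needed. Both sides set $A_0:=w_0\hat Z$.

**[S2]** For $t=1,\ldots,T$, with $A:=A_{t-1}$:

- Each DER sends its short bid at $A$.
- For each DER, the aggregator forms the closed convex cone $\mathcal I$ generated by $\mathcal N$, $\mathcal H$, $A$ and $A-A_0/2$. It calls $Z\in\mathcal Q$ *admissible* if
$$\tilde\ell(Z)\ge0,\qquad Z+3\theta\min\{1,\tilde\ell(Z)\}\,A\in\mathcal I.\tag{6}$$
- It selects admissible points $Z_i=(1,z_i,v_i)$ that minimize the gap.
- It rounds each one to an $O(L)$-bit point $\tilde Z=(1,\tilde z,\tilde v)$ with $\tilde z\in\mathcal U^2$ and $\|\tilde z-z\|_1\le\tilde v-v\le\omega^2/2$, and sends it to the DER. Both sides set $A_t:=A+\tilde Z$.

**[S3]** Write $A_T=16w_0(1,z,v)$. The pair $(z,\min\{v,3d\})$ starts the next phase. After the last phase, the DERs are dispatched to $x$.

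The admissible sets are compact. They are also convex, because $A\in\mathcal I$ and $\min\{1,\tilde\ell\}$ is concave. Rounding gives $\tilde Z\succeq Z$ and raises the gap by at most $\omega^2$.

**Lemma 5.** In every step there are admissible points with $\mathrm{gap}\le C_1\omega^2$. □

An admissible point need not be centered. However, its error is large only when the running sum makes a large move in the cone order, and the total number of such moves is logarithmic. The errors therefore do not accumulate.

**Lemma 6.** If $C_2$ is large enough, then $A_t\succeq A_0/2$ for every DER and every $t\le T$. □

**Theorem 1.** A deterministic $(R,B)$-controller with accuracy $\varepsilon$ exists whenever
$$R\ge CL^2,\qquad B\ge CL^{2d+3},\qquad RB\ge CL^{d+2}(R^2\varepsilon)^{-(d-2)/4}.\tag{7}$$
The aggregator sends $O(L)$ bits per DER and round. □

*Proof.* The initial gap is at most $4d\le C_3$. Suppose a phase starts with gap at most $C_3(2\omega)^2$. By (4) and (5), the points $\hat Z$ have gap at most $(8C_3+1)\omega^2$. The output of the phase is $\omega$-centered by Lemma 6. By convexity and Lemma 5, its gap is at most
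$$\tfrac1{16}(8C_3+1)\omega^2+(C_1+1)\omega^2\le C_3\omega^2 .$$
Induction and (4) give accuracy $\varepsilon$.

There are $O(L)$ phases, each with $\omega^2\ge\varepsilon/(4C_3)$. The number of rounds is therefore
$$O\big(\Gamma L^2+L^4(\Gamma^2\varepsilon)^{-(d-2)/4}/B\big).$$
Choose $\Gamma=\lfloor\min\{cR/L^2,\varepsilon^{-1/2}\}\rfloor$ with $c$ small. Under (7), the number of rounds is at most $R$. ∎

### C. Limits for All Controllers

The converse uses a random instance that remains hard after a long period of preparation.

**Lemma 7.** For integers $R,K\ge1$, let $\varepsilon_0:=cR^{-2}K^{-4/(d-2)}$, with $c\le1$ small enough. There is a random instance with equal ratings and $f_i=0$ that has the following properties.

1. Each $\mathcal Y_i$ is within Hausdorff distance $K^{-2/(d-2)}$, for $\|\cdot\|_1$, of a fixed polytope $\mathcal Y^0$. Moreover, $|g-g^0|\le30\varepsilon_0$ for a fixed $g^0$ that satisfies Assumption 2.
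2. Suppose a randomized protocol runs any number of rounds before $g$ is disclosed and at most $R$ rounds afterwards. Suppose each DER sends at most $K$ bits in total, on a fixed schedule. Then, with probability at least $4/5$, the aggregator fails to output a vector $\tilde u$ such that $\max_i\|\tilde u_i-u_i\|_1\le\varepsilon_0$ for some $\varepsilon_0$-optimal $u\in\prod_i\mathcal Y_i$. □

**Theorem 2.** For all $R,B\ge1$, the accuracy $\varepsilon$ of any $(R,B)$-controller satisfies
$$\varepsilon\ \ge\ c\,R^{-2}(RB)^{-4/(d-2)}.$$
This holds for randomized controllers, and with no limit on the aggregator's messages. □

*Proof.* Apply Lemma 7 with $R+1$ rounds and $K=\lceil CRB\rceil$. Let each DER answer the closing message by reporting its setpoint to precision $\varepsilon_0$. The report takes $O(\log(2RK))$ bits, so the total is at most $K$ when $C$ is large. Accuracy $\varepsilon_0$ would contradict the lemma. ∎

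Under Assumption 3, $t$ slots always provide $\lfloor t/(E+1)\rfloor$ rounds, and a periodic loss pattern provides no more. Theorems 1 and 2 therefore also give the optimal settling behavior after an arbitrary change of the data. Above the polylogarithmic thresholds, and up to logarithmic factors, the error after $t$ slots is
$$\Big(\frac{E+1}{t}\Big)^{2d/(d-2)}B^{-4/(d-2)} .$$

### D. Tracking Under Packet Losses

**Theorem 3.** Let Assumptions 1–4 hold with $0<\Delta\le1$, and let $L_\Delta:=\log_2(2/\Delta)$.

1. If $B\ge CL_\Delta^{2d+3}$, a deterministic controller has tracking error at most
$$CL_\Delta^3\Big[\Delta+\Delta^{\frac23+\frac4{9d-6}}B^{-\frac4{3d-2}}\Big].$$
2. If $d\ge5$ and $1\le B\le\Delta^{-(d-4)/4}$, then for every controller there are data and a loss pattern on which the tracking error is almost surely at least
$$c\,\Delta^{\frac23+\frac4{3d}}B^{-\frac4{3d}}.\quad\square$$

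For $d\ge5$, the exponent of $\Delta$ in the lower bound is less than one. With polylogarithmic packets, bounds that are linear in the drift therefore cannot hold uniformly over instances. The two exponents tend to $2/3$ as $d$ grows, but they do not coincide for fixed $d$.

## IV. Example of Application

Consider a linearized feeder with total DER rating $\bar S$, and suppose all voltage sensitivities are at most $X$ in magnitude. Let $V(u)\ge0$ be the largest voltage violation. Assume that the voltage-constrained OPF has optimal multipliers whose sum is at most $\Lambda$, in analogy with the bounded dual sets of [1].

Minimize $\mathrm{cost}(u)+2\Lambda V(u)$, divided by $2\Lambda X\bar S$. This problem has the form (1) and satisfies Assumption 2. Lagrangian duality gives $\mathrm{cost}(u)+\Lambda V(u)\ge\mathrm{cost}^*$, so accuracy $\varepsilon$ yields
$$\mathrm{cost}(u)-\mathrm{cost}^*\le2\Lambda X\bar S\varepsilon,\qquad V(u)\le2X\bar S\varepsilon .$$
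The communication requirements, up to logarithmic factors, are as follows. None depends on the number of DERs or monitored nodes.

| Device | $d$ | Rounds with short packets | Bits per DER with few rounds | Bits for a full upload |
|---|---|---|---|---|
| Real power, reactive power and reserve | 3 | $\varepsilon^{-1/6}$ | $\varepsilon^{-1/4}$ | $\varepsilon^{-3/2}$ |
| Storage over four periods | 4 | $\varepsilon^{-1/4}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-2}$ |
| Three-phase inverter | 6 | $\varepsilon^{-1/3}$ | $\varepsilon^{-1}$ | $\varepsilon^{-3}$ |

For $d=6$ and short packets, the optimal worst-case tracking error lies between $\Delta^{8/9}$ and $\Delta^{3/4}$, up to logarithmic factors.

## V. Concluding Remarks

The trade-off among rounds, packet length and accuracy has been determined up to logarithmic factors for every $d\ge3$. The results concern communication: the constants grow quickly with $d$, and computation has not been optimized. The hard instances use general polyhedral network constraints, so particular topologies such as radial feeders may be easier. The exact tracking exponent for fixed $d$ remains open.

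## Appendix

### Proof of Lemma 1

Let $\xi$ have density proportional to $e^{-\xi\cdot A}$ on $\mathcal K^*$, so that $\ell_A(X)=\mathbb E[\xi\cdot X]\ge0$. By homogeneity, $\xi\cdot A$ has a Gamma law with mean $n$ and second moment $n(n+1)$.

For nonzero $\xi_0\in\mathcal K^*$ and $t\ge0$,
$$\Pr(\xi\cdot X\ge t\,\xi_0\cdot X)\ge\Pr(\xi\in t\xi_0+\mathcal K^*)=e^{-t\,\xi_0\cdot A}.$$
Integrating in $t$ gives $\xi_0\cdot X\le\ell_A(X)\,\xi_0\cdot A$. Hence $X\preceq\ell_A(X)A$.

If $l:=\ell_A(X)\le2\beta$, it follows that
$$e^{\Phi(A+X)-\Phi(A)}=\mathbb E\,e^{-\xi\cdot X}\le1-l+\tfrac12l^2n(n+1)\le1-l/2 .$$
If $l>2\beta$, scale $X$ down to $l=2\beta$ and use the monotonicity of $\Phi$. ∎

### Proof of Lemma 2

Let $\mathcal K$ be the closed cone generated by $\{(1,y,t):y\in\mathbb R^d,\ t\ge\varphi(y)\}$. It is proper, because $\varphi(y)-\|y\|_1$ is bounded. Put $n=d+2$, $t=\varphi(x)+nd\omega^2$ and $A=(1,x,t)$.

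Write $\ell_A=(r,-\pi,1)/\mu$ with $\mu>0$. Nonnegativity on $\mathcal K$ gives $r-\pi\cdot y+\varphi(y)\ge0$ for all $y$, so $\pi\in\mathcal U$.

From $\ell_A(A)=n$ one obtains $r+t=\pi\cdot x+n\mu$, and hence $n\mu\ge t-\varphi(x)$. Lemma 1 with $X=(0,0,1)$ gives $\mu\le t-\varphi(x)$. Thus $d\omega^2\le\mu\le nd\omega^2$.

For $p\in\mathcal U$, the functional $(F(p),-p,1)$ is nonnegative on $\mathcal K$ by (2). Apply it to $X\preceq\ell_A(X)A$ with $X=(1,x',\varphi(x'))$. This gives
$$\big(r-\pi\cdot x'+\varphi(x')\big)\big(F(p)-p\cdot x+t\big)\ge\mu D(z').$$
Both factors are nonnegative. Their sum is therefore at least $2\sqrt{\mu D(z')}\ge\omega D(z')$, where $D\le4d$ was used. This is (3) with $v=r+t\le\pi\cdot x+C_1\omega^2$. ∎

### Proof of Lemma 3

*A polytope approximation.* Let $\mathcal X\subset\mathbb R^d$ be convex and compact with $0\in\mathcal X$. Let $\mathcal X^\pm:=\operatorname{conv}(\mathcal X\cup-\mathcal X)$ and $\delta\in(0,1]$. Then some polytope $\mathcal P$ with $O(\delta^{-(d-2)/2}\log(2/\delta))$ vertices satisfies
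$$\mathcal X\subseteq\mathcal P\subseteq2\mathcal X+\delta\mathcal X^\pm.\tag{8}$$

The proof uses the theorem of [16]: for $k\ge1$ and $\eta\in(0,1]$, a compact convex subset of $[-1,1]^k$ is contained in a polytope that has $O_k(\eta^{-(k-1)/2})$ vertices and lies within distance $\eta$ of it.

In the span of $\mathcal X$, choose a basis of vectors of $\mathcal X^\pm$ with maximal determinant. The unit cube $\mathcal B$ of these coordinates satisfies $\mathcal B/d\subseteq\mathcal X^\pm\subseteq\mathcal B$. For each dyadic $r\in[\delta/(2d),1]$, intersect $\mathcal X$ with each facet of $r\mathcal B$. These slices have dimension at most $d-1$. Approximate each nonempty slice by [16] with $\eta=\delta/(2d)$, and dilate the result by two. Let $\mathcal P$ be the convex hull of these polytopes and $(\delta/d)\mathcal B$.

A point of $\mathcal X$ outside the small cube lies on a segment $[0,2y]$ with $y$ in a slice. This proves the first inclusion in (8). The second holds by construction.

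*Consequences of centering.* For $z'=(x',p)\in\mathcal U^2$, put
$$a:=D(x',\hat\pi),\quad b:=D(\hat x,p),\quad \gamma:=D(\hat z),\quad s:=\hat v-\Psi(\hat z).$$
By (5), $s\ge\gamma+\omega^2$. Centering gives
$$\lambda:=a+b+s=\hat v+\Psi(z')-[\hat z,z']\ge2\omega D(z').$$
Since $2\omega\le1$,
$$(p-\hat\pi)\cdot(x'-\hat x)=a+b-\gamma-D(z')\in[-\lambda/\omega,\ \lambda].\tag{9}$$

*The bid.* For each level $\alpha=2^j\omega^2\le8d$, $j\ge0$, apply (8) with $\delta=\min\{1,\Gamma\omega\}$ to
$$\mathcal X_\alpha:=\operatorname{conv}\big(\{0\}\cup\{x'-\hat x:\ x'\in\mathcal U,\ D(x',\hat\pi)\le\alpha\}\big).$$
By (8) and (9), each resulting vertex $y$ satisfies
$$(p-\hat\pi)\cdot y\le3\Gamma(\alpha+b+s)\qquad\text{for all }p\in\mathcal U.$$
Assign it the value $t_y:=\hat\pi\cdot y+3\Gamma\alpha$. Define
$$h(x):=\min_\nu\Big\{\sum_y\nu_yt_y+\Big\|x-\hat x-\sum_y\nu_yy\Big\|_1\Big\},$$
where $\nu$ ranges over probability vectors on the vertices of all levels. Round the pairs $(y,t_y)$ to $O(L)$ bits, so that $h$ changes by at most $\omega^2$. There are $O(L)$ levels, so the description has the stated length.

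The bound on the vertices and the first inclusion in (8) give, respectively,
$$h(x)\ge p\cdot(x-\hat x)-3\Gamma(b+s)-\omega^2,$$
$$h(x')\le\hat\pi\cdot(x'-\hat x)+6\Gamma(a+s)+\omega^2 .$$
For $\pi\in\partial h(x)$, one has $\pi\cdot(x-x')\ge h(x)-h(x')$. Therefore
$$\pi\cdot x+\Psi(z')-[z,z']\ge a+b-\gamma-9\Gamma\lambda-2\omega^2\ge-12\Gamma\lambda .$$
Since $\omega D(z')\le\lambda/2$, each point of $\mathcal H$ satisfies the inequality defining $\mathcal C$ with slack at least $-12\Gamma\lambda-\lambda/2+16\Gamma\lambda\ge0$. ∎

### Proof of Lemma 4

The term $\omega^2$ in (5) gives
$$\hat Z+Y\in\mathcal C\qquad\text{whenever }\|Y\|_1\le\omega^2/(3d).\tag{10}$$
Hence the symmetric convex set $\mathcal O:=\{Y:A\pm Y\in\mathcal C\}$ contains an $\ell_1$-ball of that radius. Every point of $\mathcal C$ satisfies $w\ge0$ and $v\ge\|z\|_1-3dw$. It follows that $\mathcal O$ lies in a ball of radius $O(w_0)$.

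By Lemma 1, $\mathcal D:=\{X\in\mathcal C:\ell_A(X)\le1\}\subseteq\mathcal O$. In the norm with unit ball $\mathcal O$, take a $\theta/4$-net of $\mathcal D+\theta A+\frac\theta2\mathcal O$ with $O(\theta^{-(2d+2)})$ points. Round each point with error at most $\theta/4$ in this norm, which takes $O(L)$ bits. Call the result $\mathcal N$.

Then $\mathcal N\subset\mathcal D+\theta(A+\mathcal O)\subseteq\mathcal C$, and
$$\mathcal D+\theta A+\tfrac\theta2\mathcal O\subseteq\operatorname{conv}\mathcal N+\tfrac\theta2\mathcal O .$$
Comparing support functions gives $\mathcal D+\theta A\subseteq\operatorname{conv}\mathcal N$, which proves the first claim.

Since $|\ell_A|\le2d+2$ on $\mathcal O$, the coefficients of $\ell_A$ are $O(\omega^{-2})$. Round them with error at most $1/(2T)$ on $\mathcal Q$, and add $1/(2T)$ to the coefficient of $w$. This gives $\tilde\ell$. ∎

### Proof of Lemma 5

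Fix a DER and $x\in\mathcal U$. The first step is to find an admissible point with setpoint $x$ and $v\le\pi\cdot x+C_1\omega^2$.

Let $Z^1\in\mathcal C\cap\mathcal Q$ be given by Lemma 2. Let $Z^2=(1,(x,\pi^2),\pi^2\cdot x)\in\mathcal Q$ with $\pi^2\in\partial h(x)$. Lemma 4 and the identity $\theta A=32\Gamma\hat Z+\theta(A-A_0/2)$ give
$$Z^1+\theta\tilde\ell(Z^1)A\in\mathcal I,\qquad Z^2+\theta A\in\mathcal I .$$
By the induction in the next proof, $\mathcal I\subseteq\mathcal C$ at the current step. Thus $\tilde\ell(Z^2)\ge-(2d+2)\theta\ge-1$. There are three cases.

- If $\tilde\ell(Z^1)\le1$, then $Z^1$ is admissible.
- If $\tilde\ell(Z^2)\ge1$, then $Z^2$ is admissible.
- Otherwise some $Z=\tau Z^1+(1-\tau)Z^2$, with $0<\tau<1$, has $\tilde\ell(Z)=1$. Then $\tau\tilde\ell(Z^1)\le2$, so $Z+3\theta A\in\mathcal I$ and $Z$ is admissible.

The two points share the setpoint $x$, so the bound on $v$ holds in every case.

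By Assumption 2 and conjugacy, on $\mathcal U^{2N}$,
$$G(z)=\max_{z'=(x',p)\in\mathcal U^{2N}}\{-\langle\pi,x'\rangle-\langle p,x\rangle-G(z')\}.$$
The minimax theorem allows this maximum to be exchanged with the minimum over admissible points. For fixed $z'$, choose the points constructed above with $x_i=x_i'$. The resulting value is at most $C_1\omega^2-\langle p,x'\rangle-G(z')\le C_1\omega^2$. ∎

### Proof of Lemma 6

Suppose the claim holds before step $t$. Then, in steps $1,\ldots,t$, Lemma 4 applies and $\mathcal I\subseteq\mathcal C$. These steps are therefore well defined by the preceding proof.

Consider step $j\le t$. Let $A=A_{j-1}$, $n=2d+2$, and
$$s_j:=3\theta\min\{1,\tilde\ell(Z)\},\qquad X:=Z+s_jA\in\mathcal C .$$
Then
$$A_j\succeq(1-s_j)A+X\succeq(1-s_j)(A+X),\qquad \min\{1,\ell_A(X)\}\ge\frac{s_j}{3\theta}-\frac1T .$$
For $\theta\le\beta/(12n)$, Lemma 1 gives
$$\Phi(A_j)-\Phi(A_{j-1})\le2ns_j-\frac{\beta s_j}{3\theta}+\frac\beta T\le-\frac{\beta s_j}{6\theta}+\frac\beta T .$$

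Since $\|A_t\|_1=O(w_0)$, (10) gives $A_t\preceq C\omega^{-2}A_0$, with $C$ independent of $C_2$. Hence $\Phi(A_0)-\Phi(A_t)=O(L)$. Summing the inequalities above yields $\sum_{j\le t}s_j=O(\theta L)$, which is at most $1/2$ for large $C_2$. Therefore
$$A_t\succeq\prod_{j\le t}(1-s_j)\,A_0\succeq A_0/2.\qquad∎$$

### Proof of Lemma 7

The instance has $J:=R+1$ layers of DERs, and each layer hides an address in the next one. A nearly optimal dispatch reveals the final address, whereas a protocol can advance by only one layer per round.

*Operating regions.* Let $H\ge2$ be the least power of two with $M:=H^{d-2}/2\ge2^{48}K$, and put $\kappa:=4dH^2$. Split $\{1,\ldots,H\}^{d-2}$ into $M$ pairs of points that are adjacent in the first coordinate.

A DER holds a table of $M$ bits, each of which selects one point of a pair. The points obtained by extending the first coordinate to $0$ or $H+1$ are always selected. Define
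$$V(y):=\big(1,\ y/(2H),\ \|y\|_2^2/\kappa\big)\in\mathcal U,\qquad \mathcal Y_i:=\operatorname{conv}\big(\{0\}\cup\{V(y):y\text{ selected}\}\big).$$

Let $\mathcal Y^0$ be the set obtained by selecting every point. An unselected point lies between two selected points on its line, at distances $1$ and at most $2$. Interpolating between them changes only the last coordinate of $V$, by at most $2/\kappa$. This proves the claim on Hausdorff distance.

For an unselected point $y'$, put $\psi:=(\|y'\|_2^2-1,\ -4Hy',\ \kappa)$. Then
$$\psi\cdot V(y)=\|y-y'\|_2^2-1\le\kappa,\qquad \|\psi\|_\infty\le\kappa.\tag{11}$$
This functional is nonnegative on $\mathcal Y_i$. It equals $-1$ at $V(y')$ and vanishes at the image of the partner of $y'$.

*Addresses.* Let $q=O(\kappa J)$ be a sufficiently large power of two with $m:=2\lfloor q/(2d)\rfloor\ge20d\kappa J$. Each layer has $mq$ DERs, indexed by $(j,r)\in\{1,\ldots,m\}\times\mathbb F_q$. Thus $N=Jmq$.

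An *address* is a polynomial $a$ over $\mathbb F_q$ of degree less than $2d$. Fix $m$ disjoint blocks of $d$ field elements. The value of $a$ at the first element of block $j$ is denoted by $r_j(a)$. Its other $d-1$ values on that block determine $l_j(a)\in\{1,\ldots,M\}$, through a fixed map with equal fibers. Two properties follow.

- For uniform $a$, the $m$ pairs $(r_j(a),l_j(a))$ are uniform and pairwise independent.
- Distinct addresses have the same $r_j$ for fewer than $2d$ indices $j$.

Let $W_t(a)\in\mathbb F_2^m$ be the word whose $j$th bit is entry $l_j(a)$ in the table of DER $(j,r_j(a))$ of layer $t$.

Fix a binary $(m/2)\times m$ matrix $\mathsf G$. Read the last $2d\log_2q$ bits of $\mathsf Gw$ as an address, and call the other bits the *syndrome*. Require that:

- every nontrivial combination of rows has weight greater than $m/10$;
- every nonzero word with zero syndrome has weight greater than $m/10$.

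At most $2^{0.47m}$ words have weight at most $m/10$. A random matrix therefore fails with probability at most $(1+q^{2d})2^{-0.03m}<1$, so such a matrix exists.

*The instance.* Draw independent uniform addresses $a_0,\ldots,a_J$. Given these, draw the layers independently. The tables of layer $t$ are uniform, conditioned on
$$\mathsf GW_t(a_{t-1})=(0,a_t).\tag{12}$$

A *walk* is any sequence $(b_0,w_1,b_1,\ldots,w_J,b_J)$ with $\mathsf Gw_t=(0,b_t)$ for all $t$. Its *demand* on DER $(j,r_j(b_{t-1}))$ of layer $t$ is $V(y)$, where $y$ is the point of pair $l_j(b_{t-1})$ indicated by bit $j$ of $w_t$. Its demand on all other DERs is zero.

For a probability distribution $\nu$ on walks, let $\bar u(\nu)$ be the mean demand. Set
$$g(u):=\min_\nu\Big\{\tfrac1N\|u-\bar u(\nu)\|_1+30\varepsilon_0\,\nu(b_0\ne a_0)\Big\}.$$
Let $g^0$ omit the second term. Both functions satisfy Assumption 2, and property 1 follows. The function $g$ depends only on $a_0$. The walk with $b_t=a_t$ and $w_t=W_t(a_{t-1})$ has feasible demand, so $P^*=0$.

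*A good dispatch reveals $a_J$.* Given a successful output $\tilde u$, the aggregator computes a minimizer $\nu$ for $g(\tilde u)\le2\varepsilon_0$. Let $u$ be the associated feasible point. Put $e_t:=\nu(b_t\ne a_t)$, and let $\rho_t$ be the $\ell_1$-distance between $u$ and $\bar u(\nu)$ on layer $t$. Then $e_0\le1/15$ and $\sum_t\rho_t\le3\varepsilon_0N$.

Consider the $m$ DERs $(j,r_j(a_{t-1}))$ of layer $t$. For each, take the functional (11) of the unselected point in pair $l_j(a_{t-1})$. The sum of these functionals is nonnegative at $u$. On the demand of a walk it behaves as follows.

- If $b_{t-1}=a_{t-1}$, it equals minus the Hamming distance between $w_t$ and $W_t(a_{t-1})$. Both words have zero syndrome, so the value is at most $-m/10$ when $b_t\ne a_t$.
- If $b_{t-1}\ne a_{t-1}$, it is at most $2d\kappa$.

Consequently,
$$\tfrac m{10}(e_t-e_{t-1})\le2d\kappa\,e_{t-1}+\kappa\rho_t .$$
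Thus $e_t\le(1+1/J)e_{t-1}+10\kappa\rho_t/m$, and
$$e_J\le3e_0+90\kappa Jq\,\varepsilon_0 .$$
Since $\kappa Jq=O(R^2K^{4/(d-2)})$, the right side is less than $1/2$ when $c$ is small. Then $a_J$ is the majority value of $b_J$ under $\nu$.

*A protocol cannot find $a_J$.* By averaging, it suffices to treat deterministic protocols. Number the rounds after the disclosure of $g$ by $1,\ldots,R$, and group all earlier rounds into round $0$.

Let $\mathsf E_t$ be the experiment in which (12) is imposed only on layers $1,\ldots,t$, while later tables are uniform and independent. Let $\mathcal V_t$ consist of all addresses, the tables of layers after $t$, and all messages through round $t-1$. Let $\delta_t$ be the total variation distance between the laws of $\mathcal V_t$ under $\mathsf E_t$ and $\mathsf E_{t-1}$. Put $\delta_0:=0$ and $\mathsf E_{-1}:=\mathsf E_0$.

Fix the addresses and the tables outside layer $t$. The messages through round $t-1$ partition the tables of layer $t$ into at most $2^{Kmq}$ cells. Each cell is a product over DERs. Its factor for one DER consists of the tables that produce that DER's replies to the messages it received. The likelihood ratio of a cell under $\mathsf E_t$ relative to $\mathsf E_{t-1}$ is
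$$\Lambda_t=2^{m/2}\Pr\big(\mathsf GW_t(a_{t-1})=(0,a_t)\big),$$
where the probability is for tables drawn uniformly from the cell. Hence $\delta_t\le\mathbb E_{\mathsf E_{t-1}}(1-\Lambda_t)_+$.

For $t\ge2$, $\Lambda_t$ is a function of $\mathcal V_{t-1}$. Indeed, $\mathcal V_{t-1}$ determines the aggregator's messages in round $t-1$ and the replies of layer $t$. Therefore, for all $t\ge1$,
$$\delta_t\le\delta_{t-1}+\mathbb E_{\mathsf E_{t-2}}(1-\Lambda_t)_+.\tag{13}$$
Under $\mathsf E_{t-2}$, the tables of layer $t$ are uniform, and $a_{t-1}$ is uniform and independent of the cell. For $t=1$, this uses the fact that round $0$ precedes the disclosure.

Except with probability $2^{-Kmq}$, the cell has density at least $2^{-2Kmq}$. Call a table bit $\chi$ *biased* if $|\mathbb E(-1)^\chi|>2^{-20}$ on the cell. Such a bit has entropy at most $1-2^{-41}$. By subadditivity of entropy, the fraction of biased bits is at most $2^{42}K/M\le1/40$.

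By pairwise independence and Chebyshev's inequality, $W_t(a_{t-1})$ contains more than $m/20$ biased bits with probability at most $40/m$. Otherwise, every nontrivial row combination of $\mathsf G$ involves at least $m/20$ bits that are not biased. The bits of the word belong to different DERs, so they are independent on the cell. Each nontrivial Fourier coefficient of $\mathsf GW_t(a_{t-1})$ is then at most $2^{-m}$ in magnitude. Fourier inversion gives $\Lambda_t\ge1-2^{-m/2}$.

The last term in (13) is thus at most $42/m$, and $\delta_J\le42J/m\le1/10$. Under $\mathsf E_{J-1}$, the address $a_J$ is independent of everything the aggregator sees. In the actual experiment $\mathsf E_J$, the aggregator therefore finds $a_J$ with probability at most $q^{-2d}+1/10\le1/5$. ∎

### Proof of Theorem 3

*Upper bound.* Divide time into windows of $(R+1)(E+1)$ slots. In each window, run the controller of Theorem 1 on the data at the start of the window. Use its dispatch throughout the next window, with each DER evaluating (2) on its current data.

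The function $\tilde P^k$ changes by at most $\sigma$ per slot, so the error is at most $\varepsilon+4(R+1)\Delta$. Choose
$$R=\Big\lceil CL_\Delta^3\big(1+\Delta^{-\frac{d-2}{3d-2}}B^{-\frac4{3d-2}}\big)\Big\rceil,\qquad \varepsilon=R\Delta .$$
If $\varepsilon\le1$, condition (7) holds and the claim follows. Otherwise the dispatch $x=0$ suffices, since its error is at most $4d$.

*Lower bound.* Let only every $(E+1)$th exchange succeed. Put $\eta:=(\Delta/B)^{2/d}$. The hypotheses give $\Delta\le\eta^2\le1$. Apply Lemma 7 with
$$R=\big\lceil6(\eta^2/\Delta)^{1/3}\big\rceil,\qquad K=\big\lceil CB\eta/\Delta\big\rceil=\big\lceil C\eta^{-(d-2)/2}\big\rceil .$$
Then $\varepsilon_0\le\eta^2/R^2$, and $\varepsilon_0$ is at least a constant times $(\Delta\eta)^{2/3}$, which is the asserted bound.

An episode starts from $(\mathcal Y^0,g^0)$ and draws a fresh instance. It proceeds in three stages, each at the speed allowed by Assumption 4.

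1. The regions move from $\mathcal Y^0$ to $\mathcal Y_i$ by Minkowski interpolation. This takes at most $\eta/\Delta+2$ rounds.
2. The network cost moves linearly from $g^0$ to $g$. This takes at most $30\varepsilon_0/\Delta+2\le R-1$ rounds.
3. The data return to $(\mathcal Y^0,g^0)$.

For the analysis, disclose $g$ at the start of stage 2. At the end of that stage, append a round in which the DERs report their setpoints to precision $\varepsilon_0$. Since $R\le7\eta/\Delta$, each DER sends $O(B\eta/\Delta+\log(2RK))$ bits up to that point of the episode. This is at most $K$ when $C$ is large.

By Lemma 7, conditionally on the past, the error at the end of stage 2 exceeds $\varepsilon_0$ with probability at least $4/5$. Almost surely, this happens in infinitely many episodes. By Fubini's theorem, some fixed data sequence has the same property almost surely over the controller's randomness. ∎
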